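# Well-posedness versus stability for strong vector quasi-variational inequalities: a sharp lower bound in uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang defined well-posedness for strong vector quasi-equilibrium problems through a tolerance $\varepsilon e$, where $e$ lies in an ordering cone $C$ that may have empty interior. We determine how much stability under uniform perturbations this notion gives for quasi-variational inequalities with constraints in the unit ball.

Let $C\ne Y$ be any closed convex cone in a uniformly convex Banach space $Y$. In $n$ Euclidean variables, passing from a linear error bound in all directions $e$ to a stability estimate costs a factor whose worst case is bounded if $\operatorname{int}C\neq\emptyset$, has exact order $\sqrt n$ if $C$ is generating with empty interior, and is infinite otherwise. On every separable infinite-dimensional Banach space, well-posedness in all directions implies Hadamard well-posedness exactly when $\operatorname{int}C\ne\emptyset$. This remains true within the class of affine monotone problems. Both statements fail for a cone in a suitable separable reflexive space $Y$.

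**Mathematics subject classification:** 49K40; 90C31; 46B40.

**Keywords:** strong vector quasi-variational inequality, well-posedness, Hadamard stability, cone with empty interior, majorant

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] is a common framework for optimization problems and variational inequalities. Two notions of well-posedness are used for such problems. Tykhonov's asks that approximate solutions converge, and Hadamard's asks that solutions of perturbed problems converge. Their close relationship in scalar optimization is classical [2,3]. Well-posedness was extended to scalar equilibrium problems in [4] and to vector quasi-equilibria in [5].

Li and Wang [6] treated strong vector problems in order to cover cones with empty interior, such as the positive cones of $\ell^p$ and $L^p$, $1<p<\infty$. They relax the inequality by $\varepsilon e$ with $e\in C$, and characterize well-posedness through the resulting approximate solution sets. Anh and Hien [7] later gave sufficient conditions for Hadamard well-posedness and for well-posedness under perturbations with moving cones.

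An interior direction $e$ absorbs every small perturbation. If there is no interior point, one may hope that all directions together will do so. The characterizations in [6, Section 4.1] could then be upgraded to stability theorems. We determine the limits of such an upgrade.

The question leads to operators that map the unit ball into an order bounded set [8, Chapter IV], [9, Appendix A]. The closest earlier results concern order bounds for compact sets [10] and operator characterizations of AM- and AL-spaces among Banach lattices [11,12]. For the positive cone of $\ell^p$, the constant $\kappa(X,C)$ used below is the $p$-summing norm of the identity of $X^*$. Its order $\sqrt n$ for Euclidean $X$ is classical [13,14].

Our main point is that the lower bound $\sqrt n$ holds for *every* closed convex cone with empty interior in a uniformly convex space, and more generally in a reflexive K-convex space. No lattice structure or normality is needed. Thus the loss of stability cannot grow at a rate strictly between $1$ and $\sqrt n$. Section 3 proves this and shows that neither reflexivity nor K-convexity can be omitted. Section 4 gives applications in separable infinite-dimensional decision spaces. One of them is a cone of continuous functions for which well-posedness in all directions implies stability exactly when the decision space has type 2.

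## 2 Preliminaries

Let $X\ne\{0\}$ and $Y$ be real Banach spaces with closed unit balls $B_X$ and $B_Y$. Let $C\neq Y$ be a closed convex cone in $Y$, with dual cone $C^*$. We write $y\le z$ if $z-y\in C$, and call $C$ *generating* if $C-C=Y$. The operator $x\mapsto g(x)y$ is denoted by $g\otimes y$, and Euclidean $n$-space by $\ell^2_n$.

Let $F:X\to2^{B_X}$ and $G:X\to L(X,Y)$. For $u\in C$, put
$$\Pi_G(u)=\{x\in X: x\in F(x),\ \langle Gx,y-x\rangle+u\in C\ \ \forall y\in F(x)\}.$$
The strong vector quasi-variational inequality problem (SVQVIP) has solution set $S_G=\Pi_G(0)$. The $\varepsilon$-solution set of [6, Section 4.1] is $\Pi_G(\varepsilon e)$. Perturbations keep $F$ fixed and are measured by
$$d(G,G')=\sup_{x\in B_X}\|Gx-G'x\|.$$
The problem is *affine monotone* if $F\equiv B_X$, the map $G$ is continuous and affine, and $\langle Gx-Gy,x-y\rangle\in C$ for all $x,y$.

**Definition 2.1.** A problem with $S_G=\{\bar x\}$

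- (i) is *well-posed in the direction* $e\in C$ if $x_k\in\Pi_G(\varepsilon_ke)$ and $0\le\varepsilon_k\to0$ imply $x_k\to\bar x$;
- (ii) is *Hadamard well-posed* if $x_k\in S_{G_k}$ and $d(G,G_k)\to0$ imply $x_k\to\bar x$;
- (iii) has *error bound* $L>0$ if $\|x-\bar x\|\le L\|u\|$ for all $u\in C$ and $x\in\Pi_G(u)$.

Part (i) is the notion of [6]. Part (iii) requires it in all unit directions with a common linear rate.

**Definition 2.2.** The *loss of stability* is
$$\Gamma(X,C)=\sup\frac{\|x'-\bar x\|}{L\,d(G,G')}\in[0,\infty].$$
The supremum runs over all $L>0$, all problems $(F,G)$ with error bound $L$, all $G'$ with $0<d(G,G')<\infty$, and all $x'\in S_{G'}$. Requiring both problems to be affine monotone defines $\Gamma_0(X,C)\le\Gamma(X,C)$.

**Definition 2.3.** A *majorant* of $T\in L(X,Y)$ is a vector $u$ with $Tx\le u$ for all $x\in B_X$. With $\inf\emptyset=\infty$, put
$$m(T)=\inf\{\|u\|:u\text{ is a majorant of }T\},\qquad \kappa(X,C)=\sup_{\|T\|\le1}m(T).$$

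**Remark 2.1.** Majorants lie in $C$, and $m$ is subadditive and absolutely homogeneous. By separation, $u$ is a majorant of $T$ if and only if
$$\|T^*f\|\le f(u)\qquad\forall f\in C^*.\tag{2.1}$$
If $e+rB_Y\subseteq C$ with $r>0$, then $\kappa(X,C)\le\|e\|/r$. If $v\notin C-C$ and $g\ne0$, then $m(g\otimes v)=\infty$. If $C$ is generating, there is a constant $N$ such that each $y$ admits $u\ge\pm y$ with $\|u\|\le N\|y\|$ [15, Theorem 2.37]. In that case
$$m(g\otimes y)\le N\|g\|\,\|y\|.\tag{2.2}$$

Below, $(r_i)$ are independent uniform signs and $(\gamma_i)$ are independent standard Gaussian variables.

**Definition 2.4.** A Banach space $Z$ has *type 2*, respectively *cotype $q$*, if there is a constant $\tau$, respectively $c_q$, such that all finite families in $Z$ satisfy
$$\mathbb E\Big\|\sum r_iz_i\Big\|\le\tau\Big(\sum\|z_i\|^2\Big)^{1/2},\quad\text{respectively}\quad\Big(\sum\|z_i\|^q\Big)^{1/q}\le c_q\,\mathbb E\Big\|\sum r_iz_i\Big\|.$$
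It is *K-convex* if the projections $\phi\mapsto\sum_{i\le k}\gamma_i\mathbb E(\gamma_i\phi)$ are uniformly bounded on $L^2(Z)$. We then fix a number $K_Z$ strictly larger than the supremum of their norms.

**Remark 2.2.** If $Y$ is K-convex and $f_1,\dots,f_k\in Y^*$, there are $v_1,\dots,v_k\in Y$ with
$$\mathbb E\Big\|\sum\gamma_iv_i\Big\|\le1,\qquad\sum f_i(v_i)\ge K_Y^{-1}\,\mathbb E\Big\|\sum\gamma_if_i\Big\|.\tag{2.3}$$
Indeed, take a unit vector $\phi\in L^2(Y)$ that almost norms $\sum\gamma_if_i$, and divide the vectors $\mathbb E(\gamma_i\phi)$ by that supremum.

We use the following known results.

**Lemma 2.1.**

- (i) [16, Chapter 2], [17] Uniformly convex Banach spaces are reflexive and K-convex. Every K-convex space has cotype $q$ for some $q\in(2,\infty)$.
- (ii) (Brunel–Sucheston; see [18, Chapter I].) For each $k$, a normalized weakly null sequence has $k$ terms $f_1,\dots,f_k$ such that $\|\sum b_if_i\|\le3\|\sum a_if_i\|$ whenever $|b_i|\le|a_i|$ for all $i$.
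- (iii) (John's decomposition for the minimal ellipsoid [19].) If $\dim X=n$, there is a symmetric, finitely valued random functional $\theta\in X^*$ with $\|\theta\|=1$ and $\mathbb E\,\theta(x)^2\le\|x\|^2/n$ for all $x$.
- (iv) (Efron–Stein [20, Theorem 3.1].) Let $Z$ be a bounded function of finitely many independent variables, and let $Z_i'$ be obtained by resampling the $i$th variable. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i')_+^2$.
- (v) (Bartle–Graves [21].) A bounded linear surjection between Banach spaces has a continuous right inverse $s$ with $\|s(a)\|\le M\|a\|$ for some $M$.
- (vi) (Davis–Figiel–Johnson–Pełczyński [22].) A weakly compact subset of a separable Banach space $Z$ is contained in $J(B_Y)$ for some separable reflexive $Y$ and some $J\in L(Y,Z)$.

## 3 Loss of stability for (SVQVIP)

### 3.1 Order characterization of the loss

**Lemma 3.1.**

- (i) If $x\in\Pi_{G'}(v)$ and $u$ is a majorant of $G'x-Gx$, then $x\in\Pi_G(v+2u)$.
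- (ii) If $F\equiv B_X$ and $x\in\Pi_G(u)$, then $u-\langle Gx,x\rangle$ is a majorant of $Gx$.

*Proof.* For (i), every $y\in F(x)$ has $\|y-x\|\le2$, so $\langle G'x-Gx,y-x\rangle\le2u$. For (ii), replace $y$ by $-y$ in the definition of $\Pi_G(u)$. ∎

**Theorem 3.1.** *One always has $\Gamma(X,C)\le2\kappa(X,C)$. If $C$ is not generating, then $\Gamma(X,C)=\infty$. If $C$ is generating, there is $b>0$, depending only on $Y$ and $C$, such that every finite-dimensional $X$ satisfies*
$$\Gamma_0(X,C)\ge\frac{\kappa(X,C)}{2b}-\frac12 .$$

*Proof.* The first assertion follows from Lemma 3.1(i) with $v=0$.

Suppose that $v\notin C-C$. Take $F\equiv B_X$ and $Gx=\|x\|\,g\otimes v$ with $g\ne0$. By Lemma 3.1(ii), $\Pi_G(u)=\{0\}$ for all $u\in C$, so every $L>0$ is an error bound. Since $G'=0$ has solution set $B_X$, the loss is infinite.

Now let $C$ be generating. Choose $f\in C^*$ and $w\in C$ with $\|f\|=f(w)=1$, and put $b=N+2+2\|w\|$. We may assume that $\kappa(X,C)>b$. Take any $T$ with $\|T\|\le1$ and $M:=m(T)>b$. By (2.2), $M$ is finite.

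Choose $x_0\in X$ and $g\in X^*$ with $\|x_0\|=\|g\|=g(x_0)=1$, and let $Px=x-g(x)x_0$. Fix an inner product on $X$ with $(z|z)\ge\|z\|^2$. Put $F\equiv B_X$ and
$$\phi_x(y)=M(Px|Py),\qquad Gx=g(x)T-g\otimes Tx+\phi_x\otimes w.$$
The map $G$ is linear, and it is monotone because $\langle Gx,x\rangle=M(Px|Px)w\in C$. Also $0\in S_G$.

Let $x\in\Pi_G(u)$. Since $\langle Gx,x\rangle\in C$, Lemma 3.1(ii) shows that $u$ is a majorant of $Gx$. Applying (2.1) to $f$, and evaluating $\phi_x$ at $Px$, gives
$$M\|Px\|\le\|\phi_x\|\le\|u\|+2\|x\|.$$
Subadditivity of $m$ gives
$$M|g(x)|=m(g(x)T)\le\|u\|+N\|x\|+\|w\|\,\|\phi_x\|.$$
As $\|x\|\le|g(x)|+\|Px\|$, we obtain $M\|x\|\le b(\|u\|+\|x\|)$. Hence $S_G=\{0\}$, and $L=b/(M-b)$ is an error bound.

The affine monotone problem $G'x=G(x-x_0)$ has the solution $x_0$, and $0<d(G,G')=\|Gx_0\|\le2$. Therefore $\Gamma_0(X,C)\ge(M-b)/(2b)$. Take the supremum over $T$. ∎

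### 3.2 A lower bound for cones with empty interior

The next lemma provides a substitute for the disjoint vectors available in a lattice.

**Lemma 3.2.** *Let $Y$ be reflexive and K-convex, and let $C$ be generating with empty interior. For each $\eta>0$ there are $f_1,\dots,f_k\in C^*$ and $y_1,\dots,y_k\in Y$ such that*

- (a) $\|\sum f_i\|=1$ *and* $\sum f_i(y_i)\ge1/(8K_Y)$;
- (b) $\mathbb E\|\sum\gamma_iy_i\|\le1$;
- (c) $\sum g(y_i)^2\le\eta^2$ *for all* $g\in B_{Y^*}$.

*Proof.* (1) Let $z_1,\dots,z_l\in Y$ and $\delta>0$. Choose $u$ with $u\ge\pm z_j$ for all $j$. There is $z\notin C$ with $\|z-u\|<\delta$, and hence a unit vector $f\in C^*$ with $f(z)<0$. Then $|f(z_j)|\le f(u)<\delta$. Since $Y$ is reflexive, $0$ is in the weak closure of the unit vectors of $C^*$. In a reflexive space, the weak closure of a bounded set consists of weak limits of sequences from that set. Thus $C^*$ contains a normalized weakly null sequence.

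(2) For a large $k$, take terms $f_1,\dots,f_k$ as in Lemma 2.1(ii). Put
$$\lambda=\Big\|\sum f_i\Big\|>0,\qquad\sigma=\mathbb E\Big\|\sum\gamma_if_i\Big\|,\qquad\nu_k=\mathbb E\max_{i\le k}|\gamma_i|.$$
Then $\sigma\ge\nu_k/3$, which tends to infinity with $k$. Jensen's inequality gives
$$\sigma\ge\tfrac13\mathbb E\Big\|\sum|\gamma_i|f_i\Big\|\ge\tfrac13\sqrt{2/\pi}\,\lambda\ge\lambda/4.$$
Define $U:\ell^2_k\to Y^*$ by $Ua=\sum a_if_i$. For a unit vector $a$, treating the coordinates with $|a_i|>\delta$ separately gives $\|Ua\|\le\delta^{-1}+3\delta\lambda$. The choice $\delta=\sigma^{-1/2}$ yields
$$\|U\|\le13\sqrt\sigma.\tag{3.1}$$

(3) Take $v_i$ as in (2.3), and define $V:\ell^2_k\to Y$ by $Va=\sum a_iv_i$. Write $\gamma=(\gamma_1,\dots,\gamma_k)$. For any orthogonal projection $P$, the vectors $P\gamma$ and $(I-P)\gamma$ are independent and centered, so
$$\mathbb E\|VP\gamma\|\le\mathbb E\|V\gamma\|\le1.\tag{3.2}$$
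Projections of rank one give $\|V\|\le2$.

Let $h_1,\dots,h_l$ be a maximal orthonormal system with $\|Vh_j\|>\eta$ for all $j$. Conditioning on the $|\gamma_j|$ and using $\mathbb E\|\sum r_jz_j\|\ge\max\|z_j\|$, we get from (3.2)
$$1\ge\mathbb E\Big\|\sum_{j\le l}\gamma_jVh_j\Big\|\ge\eta\,\nu_l.$$
So $l$ is bounded in terms of $\eta$ alone.

Let $P$ project onto $\{h_1,\dots,h_l\}^\perp$, and put $y_i=VP\mathbf e_i$, where $(\mathbf e_i)$ is the standard basis. Maximality gives $\|VP\|\le\eta$, which is (c), and (3.2) gives (b). By (2.3) and (3.1),
$$\sum_if_i(y_i)=\sum_if_i(v_i)-\sum_{j\le l}(Uh_j)(Vh_j)\ge\frac\sigma{K_Y}-26\,l\sqrt\sigma.$$
For large $k$ this is at least $\sigma/(2K_Y)\ge\lambda/(8K_Y)$. Dividing the $f_i$ by $\lambda$ gives (a). ∎

**Theorem 3.2.** *Let $Y$ be reflexive and K-convex, and let $\operatorname{int}C=\emptyset$. Then*
$$\kappa(\ell^2_n,C)\ge\frac{\sqrt n}{21K_Y}\qquad\text{for all }n.$$
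*If $Y$ has cotype $q\in(2,\infty)$, then every $n$-dimensional normed space $X$ satisfies*
$$\kappa(X,C)\ge\frac{q-2}{32\,q\,c_qK_Y}\,n^{1/q}.$$

*Proof.* By Remark 2.1, we may assume that $C$ is generating.

(1) Let $\dim X=n$. Let $\theta_1,\theta_2,\dots$ be independent copies of a symmetric random unit functional $\theta$, and let $x(\theta)\in B_X$ be a measurable choice with $\theta(x(\theta))=1$. Suppose that
$$\mathbb E\Big\|\sum\theta_i(x)y_i\Big\|\le\beta\,\mathbb E\Big\|\sum\gamma_iy_i\Big\|\tag{3.3}$$
for all $x\in B_X$ and all finite families $(y_i)$ in $Y$. We claim that
$$\kappa(X,C)\ge\frac1{16K_Y\beta}.\tag{3.4}$$

Take $f_i,y_i$ from Lemma 3.2, and form the random operator $T=\sum\theta_i\otimes y_i$. Every majorant $u$ of $T$ satisfies
$$\sum f_i(Tx(\theta_i))\le\sum f_i(u)\le\|u\|.$$
The left side is therefore at most $\kappa(X,C)\|T\|$. Since $\mathbb E\,\theta_j(x(\theta_i))=0$ for $j\ne i$, taking expectations gives
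$$\frac1{8K_Y}\le\sum f_i(y_i)\le\kappa(X,C)\,\mathbb E\|T\|.\tag{3.5}$$

Fix $x\in B_X$ and put $Z=\|Tx\|$. By (b) and (3.3), $\mathbb EZ\le\beta$. If $g\in B_{Y^*}$ norms $Tx$, then resampling $\theta_i$ decreases $Z$ by at most $2|g(y_i)|$. By (c) and Lemma 2.1(iv), $\operatorname{Var}Z\le4\eta^2$. For a fixed finite $\frac12$-net $\mathcal N$ in $B_X$, it follows that
$$\mathbb E\|T\|\le2\,\mathbb E\max_{x\in\mathcal N}\|Tx\|\le2\beta+4\eta|\mathcal N|.$$
Insert this in (3.5) and let $\eta\to0$ to obtain (3.4).

(2) For $X=\ell^2_n$, let $\theta$ be uniform on the sphere. Let $\rho_i$ be independent lengths of standard Gaussian vectors in $\mathbb R^n$, also independent of the $\theta_i$. Then $\rho_i\theta_i(x)$ has the law of $\|x\|\gamma_i$, and $\mathbb E\rho_i\ge\sqrt{2n/\pi}$. Jensen's inequality in the $\rho_i$ gives (3.3) with $\beta=\sqrt{\pi/(2n)}$. This proves the first bound.

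(3) For general $X$, take $\theta$ from Lemma 2.1(iii). We use a multiplier argument that goes back to Maurey and Pisier [17]. Let $0<\alpha\le1$ and $l=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$. Independently place each index $i$ in at most one of the sets $I_1,\dots,I_l$, choosing each set with probability $\alpha$. The vectors $z_j=\sum_{i\in I_j}r_iy_i$ have a common law. With new independent signs $r_j'$,
$$\mathbb E\|z_1\|\le l^{-1/q}\,\mathbb E\Big(\sum\|z_j\|^q\Big)^{1/q}\le c_ql^{-1/q}\,\mathbb E\Big\|\sum r_j'z_j\Big\|\le c_q(2\alpha)^{1/q}\,\mathbb E\Big\|\sum r_iy_i\Big\|.$$

For $x\in B_X$, the variable $\theta_i(x)$ has the law of $r_i\int_0^1\mathbf 1_{\{|\theta_i(x)|>t\}}\,dt$. Apply the last estimate under the integral with $\alpha=\mathbb P(|\theta(x)|>t)\le1/(nt^2)$. This yields
$$\mathbb E\Big\|\sum\theta_i(x)y_i\Big\|\le c_q\Big(\frac2n\Big)^{1/q}\frac q{q-2}\,\mathbb E\Big\|\sum r_iy_i\Big\|.$$
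Finally, $\mathbb E\|\sum r_iy_i\|\le\sqrt{\pi/2}\,\mathbb E\|\sum\gamma_iy_i\|$. So (3.3) holds with $\beta=2c_q\frac q{q-2}n^{-1/q}$, and (3.4) gives the second bound. ∎

We can now determine the growth of the loss.

**Theorem 3.3.** *Let $Y$ be reflexive and K-convex.*

- (i) *If $\operatorname{int}C\ne\emptyset$, then $\Gamma(X,C)$ is bounded independently of $X$.*
- (ii) *If $C$ is generating and $\operatorname{int}C=\emptyset$, there are $a_1,a_2>0$ such that, for all $n$,*
$$a_1\sqrt n-\tfrac12\le\Gamma_0(\ell^2_n,C)\le\Gamma(\ell^2_n,C)\le a_2\sqrt n.$$
*If moreover $Y$ has cotype $q\in(2,\infty)$, there is $a_3>0$ such that $\Gamma_0(X,C)\ge a_3n^{1/q}-\frac12$ for all $n$ and all $n$-dimensional $X$.*
- (iii) *If $C$ is not generating, then $\Gamma(X,C)=\infty$ for every $X$.*

*Proof.* By Remark 2.1 and Theorems 3.1 and 3.2, only the upper bound in (ii) remains. Let $T:\ell^2_n\to Y$ have norm at most one. For each $s\in\{-1,1\}^n$, choose $u_s\ge\pm Ts$ with $\|u_s\|\le N\sqrt n$, and put $u=\sqrt3\,2^{-n}\sum_su_s$. For $f\in C^*$, Khintchine's inequality gives
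$$f(u)\ge\sqrt3\,2^{-n}\sum_s|(T^*f)(s)|\ge\|T^*f\|.$$
By (2.1), $\kappa(\ell^2_n,C)\le N\sqrt{3n}$. ∎

**Example 3.1.** Let $C$ be the positive cone of $\ell^q$, $2<q<\infty$, and let $X=\ell^1_n$. Then $\max_j|T\mathbf e_j|$ is a majorant of $T$ of norm at most $n^{1/q}\|T\|$. Since $\ell^q$ has cotype $q$, the exponent $1/q$ above is also optimal.

### 3.3 Necessity of the assumptions on the range space

**Lemma 3.3.** *Let $(f_i)$ be weak\* null in $Y^*$, with $\inf\|f_i\|>0$, and suppose that all $f_i$ vanish at a unit vector $v$. Put*
$$m_0(T)=\inf\{\|u\|:\|T^*f_i\|\le f_i(u)\ \ \forall i\}.$$
*There is a closed, pointed, normal convex cone $C$ with empty interior such that, for all $X$ and $T\in L(X,Y)$,*
$$m_0(T)\le m(T)\le4m_0(T)+3\|T\|.$$

*Proof.* Choose $g\in Y^*$ with $\|g\|=g(v)=1$, and let
$$C=\{y:\|y\|\le2g(y),\ f_i(y)\ge0\ \ \forall i\}.$$
This cone is pointed and normal, since $0\le y\le z$ implies $\|y\|\le2\|z\|$. An inclusion $y+rB_Y\subseteq C$ with $r>0$ would give $f_i(y)\ge r\|f_i\|$ for all $i$, which is impossible.

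The inequality $m_0\le m$ follows from (2.1). If $u$ is admissible for $m_0(T)$, put $t=3(\|u\|+\|T\|)$. For $x\in B_X$, the vector $y=u+tv-Tx$ satisfies $f_i(y)\ge0$ and $\|y\|\le4t/3\le2g(y)$. So $u+tv$ is a majorant of $T$. ∎

Let $\Delta=\{-1,1\}^{\mathbb N}$, with the uniform product measure and coordinate functions $r_i$. We write $\mathcal C(\Delta)$ for its space of continuous functions.

**Theorem 3.4.** *In each of the following cases, $Y$ contains a closed, pointed, normal, generating convex cone $C$ with empty interior and the stated property.*

- (i) *$Y$ is any separable nonreflexive space, and $\kappa(X,C)$ is bounded over all finite-dimensional $X$.*
- (ii) *$Y=\mathcal C(\Delta)$, and $\kappa(X,C)<\infty$ for every $X$ of type 2. For every other $X$, the function $m$ is unbounded on the finite-rank operators of norm at most one.*
- (iii) *$Y$ is a suitable separable reflexive space, and $\kappa(X,C)<\infty$ for every $X$ of type 2.*

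*Proof.* It suffices to find $(f_i)$ as in Lemma 3.3 and prove the estimates for $m_0$. The cone is then generating because $\kappa(\mathbb R,C)<\infty$.

(i) We use a weak\* variant of Singer's sequences of type $\ell_+$ [23]. Take $\Phi\in Y^{**}\setminus Y$. As $Y$ is separable, there is a weak\* null sequence $(f_i)$ with $\Phi(f_i)\not\to0$. Fix $v,g$ with $\|v\|=g(v)=1$, and replace $f_i$ by $f_i-f_i(v)g$. After passing to a subsequence and rescaling, we have $f_i(v)=0$ and $\Phi(f_i)=1$.

Define $Q:Y\to c_0$ by $Qy=(f_i(y))$, and put $D=\|\Phi\|Q(B_Y)-c_0^+$. The support function of the convex set $D$ at $t\in\ell^1$ is infinite unless $t\ge0$. For $t\ge0$ it equals $\|\Phi\|\,\|\sum t_if_i\|\ge\|t\|_1$. Hence $B_{c_0}\subseteq\overline D$.

By successive approximation, each $a\in B_{c_0}$ equals $\sum_{j\ge0}2^{-j}d_j$ with $d_j\in D$. Thus $a\le Qu$ coordinatewise for some $u$ with $\|u\|\le2\|\Phi\|$. If $\dim X<\infty$, then $(\|T^*f_i\|)\in c_0$, and so $m_0(T)\le2\|\Phi\|\sup_i\|f_i\|\,\|T\|$.

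(ii) Put $f_i(h)=\int hr_i$ and $v=1$. The classical map $Rh=(\int hr_i)_i$ from $\mathcal C(\Delta)$ to $\ell^2$ has norm one. It is onto, because its adjoint is bounded below by Khintchine's inequality. Let $s$ be a right inverse as in Lemma 2.1(v), with constant $M$.

If $X$ has type 2 and $T\in L(X,\mathcal C(\Delta))$, then
$$\sum f_i(Tx_i)=\int\Big(T\sum r_i(\omega)x_i\Big)(\omega)\,d\omega\le\tau\|T\|\Big(\sum\|x_i\|^2\Big)^{1/2}.$$
By duality,
$$\sum_i\Big(\sup_{x\in B_X}\int(Tx)r_i\Big)^2\le\tau^2\|T\|^2.\tag{3.6}$$
The vector $u=s((\|T^*f_i\|)_i)$ therefore shows that $m_0(T)\le M\tau\|T\|$.

Conversely, let $x_1,\dots,x_k\in X$. Choose $\psi_\omega\in B_{X^*}$ norming $\sum r_i(\omega)x_i$ and depending only on the first $k$ coordinates of $\omega$. Then $(Tx)(\omega)=\psi_\omega(x)$ defines a finite-rank operator with $\|T\|\le1$. Every $u$ admissible for $m_0(T)$ satisfies
$$\mathbb E\Big\|\sum r_ix_i\Big\|=\sum f_i(Tx_i)\le\sum\|x_i\|f_i(u)\le\|u\|\Big(\sum\|x_i\|^2\Big)^{1/2}.$$
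So boundedness of $m_0$ on such operators forces type 2.

(iii) Keep $R$ and $s$ from (ii). Let $D$ be the unit ball of $\ell^4$ with its compact metrizable weak topology. Multiplication by a fixed element of $\ell^4$ is a compact operator from $\ell^4$ to $\ell^2$. Hence the coordinatewise product $(w,\xi)\mapsto w\xi$ is separately continuous from $D\times D$ to $B_{\ell^2}$ with its norm topology. For $\xi\in D$, the function
$$h_\xi(w,\omega)=s(w\xi)(\omega)$$
thus belongs to $\mathcal C(D\times\Delta)$ and has norm at most $M$.

If $\xi_k\to\xi$ in $D$, then $h_{\xi_k}\to h_\xi$ pointwise, and hence weakly by dominated convergence. It follows that $W=\{(\xi,h_\xi):\xi\in D\}$ is weakly compact in the separable Banach space
$$Z=\{(\xi,h)\in\ell^4\oplus_\infty\mathcal C(D\times\Delta):R(h(w,\cdot))=w\xi\ \ \forall w\in D\}.$$
Lemma 2.1(vi) gives a separable reflexive $Y$ and an operator $J=(Q,H):Y\to Z$ with $W\subseteq J(B_Y)$. Adding a one-dimensional summand to $Y$, we may assume that $J$ vanishes at a unit vector. Put $f_i(y)=(Qy)_i$. Since $Q$ maps into $\ell^4$ and $Q(B_Y)\supseteq D$, Lemma 3.3 applies.

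Let $X$ have type 2 and let $T\in L(X,Y)$. For $w\in D$, apply (3.6) to the operator $x\mapsto(HTx)(w,\cdot)$. By the definition of $Z$,
$$\sum w_i^2\|T^*f_i\|^2\le\tau^2\|J\|^2\|T\|^2.$$
Taking the supremum over $w$ shows that $a=(\|T^*f_i\|)$ satisfies $\|a\|_4\le\tau\|J\|\,\|T\|$. There is $u\in Y$ with $Qu=a$ and $\|u\|\le\|a\|_4$. Hence $m_0(T)\le\tau\|J\|\,\|T\|$. ∎

**Remark 3.1.** Separable nonreflexive K-convex spaces exist [24]. Parts (i) and (iii) therefore show that neither assumption on $Y$ can be dropped from Theorems 3.2 and 3.3.

## 4 Applications

In this section, $X$ is separable and infinite dimensional.

### 4.1 Hadamard well-posedness for (SVQVIP)

**Lemma 4.1.** *Let $\kappa(X,C)<\infty$, and let $(F,G)$ be well-posed in every direction, with solution $\bar x$. If $x_k\in\Pi_{G_k}(v_k)$, where $d(G,G_k)\to0$ and $v_k\to0$ in $C$, then $x_k\to\bar x$.*

*Proof.* By Lemma 3.1(i), $x_k\in\Pi_G(w_k)$ for some $w_k\to0$ in $C$. Every subsequence has a further subsequence with $\|w_{k_j}\|\le4^{-j}$. For $e=\sum_j2^jw_{k_j}$ we have $w_{k_j}\le2^{-j}e$. Thus $x_{k_j}\in\Pi_G(2^{-j}e)$, and $x_{k_j}\to\bar x$. ∎

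**Lemma 4.2.** *Suppose that $m$ has no finite bound on the finite-rank operators in $L(X,Y)$ of norm at most one. Then there is a compact linear map $A:X\to L(X,Y)$ such that $\langle Ax,x\rangle=0$ and $m(Ax)=\infty$ for all $x\ne0$.*

*For each $a\in B_X$, the affine monotone problem $Gx=A(x-a)$ satisfies*
$$\Pi_G(u)=\{a\}\qquad\forall u\in C.\tag{4.1}$$
*The problem with $a=0$ is not Hadamard well-posed.*

*Proof.* Choose a norming sequence $(g_j)$ in $B_{X^*}$ in which each term occurs infinitely often.

First suppose that there is $v\notin C-C$. The map $Jx=(2^{-j}g_j(x))$ is a compact injection into $\ell^2$. The closure of its range is an infinite-dimensional Hilbert space, so it carries a skew-adjoint isometry $U$. Then $\langle Ax,y\rangle=(UJx|Jy)v$ defines the required map.

Now let $C$ be generating. Inductively choose finite-rank operators $T_j$ and finite-dimensional subspaces $X_j\subset X$ such that
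$$\|T_j\|\le\frac{2^{-j}}{1+N\sum_{i<j}\dim X_i},\qquad m(T_j|_{X_j})\ge j\Big(1+\sum_{i<j}m(T_i)\Big).$$
This is possible because each $m(T_i)$ is finite by (2.2), and each finite-rank $T$ satisfies $T(B_X)\subseteq2T(B_{X'})$ for some finite-dimensional $X'\subset X$.

An Auerbach basis and (2.2) give $m(T|_{X_j})\le N(\dim X_j)\|T\|$ for all $T$. Suppose that $|t_i|\le1$ for all $i$ and $j|t_j|\ge1$. Restricting to $X_j$, we find
$$m\Big(\sum_it_iT_i\Big)\ge|t_j|\,m(T_j|_{X_j})-\sum_{i<j}m(T_i)-1\ge j|t_j|-1.\tag{4.2}$$
Define
$$Ax=\sum_jg_j(x)T_j-\sum_jg_j\otimes T_jx.$$
Then $A$ is a norm limit of finite-rank maps, and $\langle Ax,x\rangle=0$. If $\|x\|=1$, then $\limsup|g_j(x)|=1$, so the first sum has no majorant by (4.2). The second sum has one, obtained by adding the majorants from (2.2). Hence $m(Ax)=\infty$.

In both cases, (4.1) follows from Lemma 3.1(ii). A compact map is not bounded below on any infinite-dimensional subspace. We can therefore choose unit vectors $a_k$ with
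$$\|Aa_k\|\le2^{-k^2},\qquad\|a_k-a_j\|\ge1\quad(j<k),\tag{4.3}$$
by taking $a_k$ in the kernels of norming functionals of its predecessors. The problems $G_kx=A(x-a_k)$ have solutions $a_k$ and satisfy $d(A,G_k)\to0$, but $a_k\not\to0$. ∎

**Theorem 4.1.** *Let $Y$ be reflexive and K-convex. The following are equivalent.*

- (i) $\operatorname{int}C\ne\emptyset$.
- (ii) *Every (SVQVIP) on $X$ that is well-posed in all directions is Hadamard well-posed.*
- (iii) *Every affine monotone problem on $X$ that is well-posed in all directions is Hadamard well-posed.*

*Proof.* Remark 2.1 and Lemma 4.1 give (i)⇒(ii), and (ii)⇒(iii) is immediate.

Suppose that $\operatorname{int}C=\emptyset$. Let $\pi$ be the quotient map of $X$ onto an $n$-dimensional quotient space. Since $C$ is closed, composition with $\pi$ preserves both $m$ and the operator norm. As $n$ is arbitrary, Lemma 2.1(i) and Theorem 3.2 verify the hypothesis of Lemma 4.2. So (iii) fails. ∎

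For the cones of Section 3.3, the answer is different.

**Theorem 4.2.** *For the cone in Theorem 3.4(ii), each of the statements (ii) and (iii) of Theorem 4.1 holds if and only if $X$ has type 2. In particular, for $X=L^p[0,1]$ with $1\le p<\infty$, they hold exactly when $p\ge2$. For the cone in the reflexive space of Theorem 3.4(iii), they hold whenever $X$ has type 2.*

*Proof.* Combine Theorem 3.4 with Lemmas 4.1 and 4.2. ∎

### 4.2 Parametric strong vector quasi-equilibrium problems

Consider the family of [6] on $B_X$, with constant cone $C$, constant constraint set $B_X$, and
$$f(p,x,y)=\langle G_px,y-x\rangle,\qquad p\in[0,1].$$
For a map $e:B_X\to C$, its approximate solution sets are
$$\Pi(p,\varepsilon)=\{x\in B_X:x\in\Pi_{G_p}(\varepsilon e(x))\},\qquad\Omega_p(\delta,\varepsilon)=\bigcup_{|p'-p|\le\delta}\Pi(p',\varepsilon).$$
The criterion in [6, Theorem 3.4] requires $\mu(\Omega_p(\delta,\varepsilon))\to0$ as $(\delta,\varepsilon)\to(0,0)$, where $\mu$ is the Kuratowski measure of noncompactness. The next theorem decides when it is enough to test each parameter separately.

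**Theorem 4.3.** *Let $Y$ be reflexive and K-convex.*

- (i) *Suppose that $\operatorname{int}C\ne\emptyset$, that $p\mapsto G_p$ is continuous for $d$, and that each member of the family is well-posed in all directions. Then the family is well-posed in the sense of [6, Definition 2.2] for every constant $e\in C$.*
- (ii) *Suppose that $\operatorname{int}C=\emptyset$. There is an affine monotone family $G_px=Ax-h(p)$, with $h\in C^\infty([0,1],L(X,Y))$, such that for every map $e:B_X\to C$ all the sets $\Pi(p,\varepsilon)$ are singletons, while*
$$\mu(\Omega_0(\delta,\varepsilon))\ge1\qquad\forall\delta,\varepsilon>0.$$
*This family is not well-posed, even in the generalized sense.*

*Proof.* Part (i) is Lemma 4.1 with $G_k=G_{p_k}$ and $v_k=\varepsilon_ke$.

For (ii), the proof of Theorem 4.1 shows that Lemma 4.2 applies. Take $A$ from that lemma and $(a_k)$ from (4.3). Choose a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(3/4,3/2)$ with $\chi(1)=1$, and put
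$$a(p)=\sum_{k\ge1}\chi(2^kp)a_k,\qquad h(p)=Aa(p).$$
The summands have disjoint supports, so $a(p)\in B_X$. By (4.3), the series for $h$ and all its derivatives converge uniformly.

By (4.1), $\Pi(p,\varepsilon)=\{a(p)\}$ for all $p$, $\varepsilon$ and $e$. The set $\Omega_0(\delta,\varepsilon)$ contains $a(2^{-k})=a_k$ for all large $k$. These points are at mutual distance at least one, which gives the bound on $\mu$. They also form an approximating sequence at $p=0$ with no convergent subsequence. ∎

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math Student. **63**, 123–145 (1994)
2. Dontchev, AL, Zolezzi, T: Well-Posed Optimization Problems. Lecture Notes in Mathematics 1543. Springer, Berlin (1993)
3. Lucchetti, R, Patrone, F: Hadamard and Tyhonov well-posedness of a certain class of convex functions. J Math Anal Appl. **88**, 204–215 (1982)
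4. Fang, YP, Hu, R, Huang, NJ: Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints. Comput Math Appl. **55**, 89–100 (2008)
5. Anh, LQ, Khanh, PQ, Van, DTM, Yao, JC: Well-posedness for vector quasiequilibria. Taiwanese J Math. **13**, 713–737 (2009)
6. Li, QY, Wang, SH: Well-posedness for parametric strong vector quasi-equilibrium problems with applications. Fixed Point Theory Appl. **2011**, 62 (2011)
7. Anh, LQ, Hien, DV: On well-posedness for parametric vector quasiequilibrium problems with moving cones. Appl Math. **61**, 651–668 (2016)
8. Schaefer, HH: Banach Lattices and Positive Operators. Springer, Berlin (1974)
9. Arora, S, Glück, J, Paunonen, L, Schwenninger, FL: Limit-case admissibility for positive infinite-dimensional systems. arXiv:2404.01275 (2024)
10. Wickstead, AW: Compact subsets of partially ordered Banach spaces. Math Ann. **212**, 271–284 (1975)
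11. Cartwright, DI, Lotz, HP: Some characterizations of AM- and AL-spaces. Math Z. **142**, 97–103 (1975)
12. Yanovskii, LP: Summing and order-summing operators and characterization of AL-spaces (in Russian). Sibirsk Mat Zh. **20** (1979)
13. Gordon, Y: On p-absolutely summing constants of Banach spaces. Israel J Math. **7**, 151–163 (1969)
14. Garling, DJH, Gordon, Y: Relations between some constants associated with finite dimensional Banach spaces. Israel J Math. **9**, 346–361 (1971)
15. Aliprantis, CD, Tourky, R: Cones and Duality. American Mathematical Society, Providence (2007)
16. Pisier, G: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, Cambridge (1989)
17. Maurey, B, Pisier, G: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. **58**, 45–90 (1976)
18. Beauzamy, B, Lapresté, JT: Modèles étalés des espaces de Banach. Hermann, Paris (1984)
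19. John, F: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)
20. Boucheron, S, Lugosi, G, Massart, P: Concentration Inequalities. Oxford University Press, Oxford (2013)
21. Bartle, RG, Graves, LM: Mappings between function spaces. Trans Amer Math Soc. **72**, 400–413 (1952)
22. Davis, WJ, Figiel, T, Johnson, WB, Pełczyński, A: Factoring weakly compact operators. J Funct Anal. **17**, 311–327 (1974)
23. Singer, I: Basic sequences and reflexivity of Banach spaces. Studia Math. **21**, 351–369 (1962)
24. James, RC: A nonreflexive Banach space that is uniformly nonoctahedral. Israel J Math. **18**, 145–155 (1974)
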